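# Utility Preference Robust Optimization with Wealth-Uniform Information: Universality and Truncation Error

Claude

*Autonomous unpublished manuscript*

## Abstract

In utility preference robust optimization (PRO) on an unbounded domain, finitely many comparisons of bounded lotteries leave the tails of the utility function undetermined. A classical source of tail information is the statement that a gamble is accepted, or rejected, at every wealth level. We characterize the ambiguity sets that arise when finitely many such answers are combined with finitely many moment-type conditions. The utility functions are normalized, nondecreasing and Lipschitz with a given rational modulus $L>1$, they need not be concave, and the data lie in $\mathbb Q(\sqrt2)$. We prove that a set of utility functions on $[0,1]$ is the restriction of such an ambiguity set if and only if it is defined by a computable sequence of linear inequalities. Two-outcome gambles suffice. Consequently the optimal value of the PRO model can be uncomputable, and truncation can converge without any computable error bound. Under a uniform Slater condition we derive an explicit bound, which is exponentially small for bounded outcomes. Even under that condition, it is undecidable whether finitely many wealth-uniform answers imply a given comparison of lotteries.

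**keywords** Unbounded domain; moment-type conditions; non-concave utility functions; calibration; error bounds; undecidability

## 1 Introduction

Expected utility theory describes a decision maker by a utility function, which in applications is only partly known. Preference robust optimization (PRO) collects the functions that agree with the available information in an ambiguity set and evaluates each decision by the worst of them. Armbruster and Delage (2015) build this set from comparisons of lotteries, and Hu and Mehrotra (2015) from moment-type conditions. For concave utility functions both approaches lead to linear programs.

Guo and Xu (2021) remove concavity. They approximate the ambiguity set by piecewise linear functions and bound the error under a Slater condition. They also let the domain be the whole real line and bound the error of truncating it, for finitely many moment-type conditions.

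An unbounded domain raises the question of where information about the tails comes from. Questionnaires typically compare a sure amount with a two-outcome gamble (Guo and Xu (2021, Section 7.2); Chen et al. (2026)), and finitely many such comparisons concern only a bounded interval. Economists commonly close this gap by assuming that an answer stays the same at every wealth level, see Samuelson (1963), Rabin (2000) and Hart (2011). Rabin's calibration theorem shows that a single answer of this kind can have strong consequences for large stakes.

In this paper we ask which ambiguity sets such information can describe, and when the resulting PRO model can be solved by truncation. We work with normalized, nondecreasing, $L$-Lipschitz utility functions and obtain three results.

First, finitely many wealth-uniform answers about two-outcome gambles, together with finitely many ordinary moment-type conditions, can express on $[0,1]$ every set defined by a computable sequence of linear inequalities. With data in $\mathbb Q(\sqrt2)$ they can express nothing else (Theorem 5.1). The representation is exact and concerns the whole function on $[0,1]$. For instance, such information can single out a utility function on $[0,1]$ if and only if that function is computable. The theorem is about expressive power: outside $[0,1]$, the functions we construct are artificial and non-concave.

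Second, for integrable outcomes truncation always converges, but there is a model in which its error has no computable bound tending to zero (Theorem 6.1). A uniform Slater condition restores an explicit bound (Theorem 6.2).

Third, exact calibration without concavity is undecidable. This holds with rational two-outcome gambles, with no other moment-type conditions, and under the uniform Slater condition (Theorem 6.3).

The form of Theorem 5.1 is modelled on the embedding theorem of Higman (1961) and its analogue in symbolic dynamics by Hochman (2009). Our auxiliary systems are close to linear constraint loops, surveyed by Ben-Amram et al. (2025). Termination of such loops from all initial states was recently shown to be undecidable over the integers (arXiv:2612.41275) and decidable over the reals (arXiv:2612.11770). Simulating machines by piecewise linear recurrences goes back to Siegelmann and Sontag (1995), and encoding computations in linear programs to Dobkin et al. (1979). Löfberg (2026) embeds such recurrences in model predictive control. Section 3 combines these ideas with linear programming duality, and we claim no priority for it. The main new steps are to realize any stationary linear system within one monotone function, using three-point inequalities that hold at every translate, and to let that system inspect the entire function on $[0,1]$.

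Section 2 defines the model. Sections 3 and 4 develop the tools, Section 5 proves the characterization, Section 6 treats truncation and calibration, and Section 7 concludes.

## 2 Ambiguity set with wealth-uniform information structure

Fix a rational number $L>1$ and put $L_0:=\min\{1,L-1\}$. Let $\mathscr U_\infty$ be the set of nondecreasing $L$-Lipschitz functions $u:\mathbb R\to\mathbb R$ with $u(0)=0$ and $u(1)=1$. It is compact under locally uniform convergence. Let $\mathscr U_{[0,1]}$ be the set of restrictions of these functions to $[0,1]$. For a nonempty set $\mathcal U\subset\mathscr U_\infty$ we consider

$$\text{(PRO)}\qquad \vartheta:=\sup_{x\in X}\ \inf_{u\in\mathcal U}\ \mathbb E_P[u(f(x,\xi))],$$

where $f(x,\xi)$ is the random outcome of decision $x$.

**Assumption 2.1** $\sup_{x\in X}\mathbb E_P|f(x,\xi)|<\infty$.

**Definition 2.1 (Finitely presented sets)** Let $I_0,I_1$ be finite index sets. For $j\in I_0\cup I_1$, let $\psi_j$ be compactly supported and piecewise linear, with finitely many pieces and possibly with jumps. Let $\mathcal U$ be the set of $u\in\mathscr U_\infty$ such that

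$$\int\psi_j(t)\,du(t)\le c_j\quad(j\in I_0),\qquad \int\psi_j(t-w)\,du(t)\le c_j\quad(j\in I_1,\ w\in\mathbb R).\tag{2.1}$$

We call the first conditions *local* and the second *wealth-uniform*. The set $\mathcal U$ is *finitely presented* if all breakpoints, coefficients and constants lie in $\mathbb Q(\sqrt2)$.

We write $r\ge1$ for an integer such that every $\psi_j$ vanishes outside $[-r,r]$. Since $u(0)=0$, any linear inequality among finitely many values of $u$ and integrals of $u$ over bounded intervals is a local condition.

**Example 2.1** Let the gamble $G$ gain $g>0$ with probability $\pi$ and lose $l>0$ otherwise. Then

$$\mathbb E[u(w+G)]-u(w)=\int\psi(t-w)\,du(t),\qquad \psi=\pi\mathbb 1_{[0,g]}-(1-\pi)\mathbb 1_{[-l,0]}.$$

An *answer* states that this quantity is nonnegative for all $w$ (acceptance) or nonpositive for all $w$ (rejection). A finitely presented set is *elementary* if all its wealth-uniform conditions are answers.

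**Definition 2.2 (Effective sets)** A set $\mathcal K\subset\mathscr U_{[0,1]}$ is *effective* if it is the solution set in $\mathscr U_{[0,1]}$ of a sequence of inequalities $\sum_i c_iu(t_i)\le c_0$ generated by an algorithm. Here each sum is finite, the $c_i$ are rational, and $t_i\in\mathbb Q(\sqrt2)\cap[0,1]$.

**Example 2.2** The concave functions in $\mathscr U_{[0,1]}$ form an effective set. So do the S-shaped functions with a given rational inflection point. These sets remain effective when a computable sequence of comparisons between finite lotteries is added.

## 3 Stationary linear systems

Consider finitely many variables, where each variable $z$ stands for a sequence $(z_k)_{k\in\mathbb Z}$ of real functions on $\mathbb R$. A *term* is an expression $z_{k+\tau}(s+\sigma)$ with $\tau\in\{0,1\}$ and $\sigma\in\{0,\pm1,\pm\sqrt2\}$.

A *stationary system* is a finite list of homogeneous linear inequalities among terms, with rational coefficients. It may hold or fail at each pair $(k,s)$. It is *shift-free* if $\sigma=0$ in all terms. A family of functions $z_k$ is *$B$-bounded* if each is supported in $[-B,B]$, bounded by $B$ in absolute value, and $B$-Lipschitz. Throughout, $J:=[-5,5]$.

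### 3.1 Counter machines

A counter machine has finitely many states and finitely many counters, which start at zero. In each state it either increments a counter, or tests a counter for zero and decrements it if it is positive, or leaves the counters unchanged. The next state is determined by the current state and the result of the test. Such machines can carry out any algorithm, and it is undecidable whether a given machine reaches a given state (Minsky (1967)). We model halting by a state that loops to itself.

**Lemma 3.1** *From a counter machine one can compute $A\in\mathbb Q^{p\times p}$ and $y_0^*\in\{0,1\}^p$ such that the sequence $y^*_{k+1}=(Ay^*_k)_+$ stays in $[0,1]^p$. Each state $q$ has a coordinate $y^*_{k,q}$, which equals $1$ if $k=3n$ and the machine is in state $q$ after $n$ steps, and equals $0$ otherwise.*

The construction is standard and is given in the appendix.

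### 3.2 An error bound from duality

The recurrence in Lemma 3.1 is nonlinear, but a vanishing duality gap enforces it. Let $\|A\|$ be the largest absolute column sum of $A$. Fix a rational $\beta\in(0,1/8]$ with $\beta\|A\|\le1/4$. For $\mu\in[0,1]^p$ put

$$\lambda(\mu):=\tfrac12\mathbf 1+\beta A^T\mu\in[\tfrac14,\tfrac34]^p.$$

**Lemma 3.2** *For sequences $y_k,\mu_k\in[0,1]^p$, $k\ge0$, let $\Gamma:=\frac12\sum_k\beta^k\mathbf 1^Ty_k-\lambda(\mu_0)^Ty_0^*$.*

*(i) There are $\mu_k^*\in[0,1]^p$ with $\mu_k^*\le\lambda(\mu^*_{k+1})$ such that $\Gamma=0$ at $(y^*,\mu^*)$.*

*(ii) Let $\delta\ge0$. If $y_{k+1}\ge Ay_k-4^k\delta\mathbf 1$ and $\mu_k\le\lambda(\mu_{k+1})+4^k\delta\mathbf 1$ for all $k$, then*

$$\sum_k\beta^k\|y_k-y_k^*\|_1\le\tfrac{16}3\big(\Gamma+\|y_0-y_0^*\|_1+p\delta\big).$$

**Proof.** Write $\lambda_k=\lambda(\mu_k)$. Since $\lambda_k^Ty_k=\frac12\mathbf 1^Ty_k+\beta\mu_k^TAy_k$, telescoping gives

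$$\tfrac12\sum_k\beta^k\mathbf 1^Ty_k-\lambda_0^Ty_0=\sum_k\beta^{k+1}\big(\lambda_{k+1}^Ty_{k+1}-\mu_k^TAy_k\big).\tag{3.1}$$

Part (i). Require $\mu_{k,i}=\lambda(\mu_{k+1})_i$ when $(Ay_k^*)_i>0$, and $\mu_{k,i}=0$ otherwise. This is the fixed point equation of a contraction on $([0,1]^p)^{\mathbb N}$ in the supremum norm. At its solution, with $y=y^*$, every summand on the right of (3.1) vanishes.

Part (ii). Put $\delta_k=4^k\delta$, $F_k=(Ay_k)_+$ and $d_k=y_{k+1}-F_k$. Then $d_k\ge-\delta_k\mathbf 1$ and $F_k\le(1+\delta_k)\mathbf 1$. Each coordinate of $\mu_k-\lambda_{k+1}$ is at most $\min\{1,\delta_k\}$, so

$$\mu_k^TAy_k\le\mu_k^TF_k\le\lambda_{k+1}^TF_k+2p\delta_k.$$

The $k$th bracket in (3.1) is therefore at least $\lambda_{k+1}^Td_k-2p\delta_k\ge\frac14\|d_k\|_1-3p\delta_k$. With $\epsilon_k=\|y_k-y_k^*\|_1$, the left side of (3.1) is at most $\Gamma+\frac34\epsilon_0$. Since $\sum_k\beta^{k+1}4^k\le\frac14$, we obtain

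$$\sum_k\beta^{k+1}\|d_k\|_1\le4\Gamma+3\epsilon_0+3p\delta.$$

Finally, $\epsilon_{k+1}\le\|d_k\|_1+\|A\|\epsilon_k$ gives $\frac34\sum_k\beta^k\epsilon_k\le\epsilon_0+\sum_k\beta^{k+1}\|d_k\|_1$. The assertion follows. $\square$

We associate with the machine the following shift-free system in the variables $e,y,\mu,g$:

$$\begin{gathered}e_{k+1}=e_k,\qquad 0\le y_k\le e_k\mathbf 1,\qquad 0\le\mu_k\le e_k\mathbf 1,\qquad 0\le g_k\le pe_k,\\ y_{k+1}\ge Ay_k,\qquad \mu_k\le\tfrac12e_{k+1}\mathbf 1+\beta A^T\mu_{k+1},\qquad g_k=\tfrac12\mathbf 1^Ty_k+\beta g_{k+1}.\end{gathered}\tag{3.2}$$

We also define the linear expression

$$\Phi:=g_0-\big(\tfrac12e_0\mathbf 1+\beta A^T\mu_0\big)^Ty_0^*+\sum_{i:\,y^*_{0,i}=0}y_{0,i}+\sum_{i:\,y^*_{0,i}=1}(e_0-y_{0,i}).$$

If (3.2) holds at $(k,s)$ for all $k\ge0$, then

$$\Phi(s)\ge\tfrac3{16}\sum_k\beta^k\|y_k(s)-e_0(s)y_k^*\|_1.\tag{3.3}$$

For $e_0(s)>0$ this is Lemma 3.2(ii) after division by $e_0(s)$. For $e_0(s)=0$ all variables vanish.

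The system has a *canonical solution*. Let $e(s)=\min\{1,(6-|s|)_+\}$ and set $y_k^*=\mu_k^*=0$ for $k<0$. Put

$$e_k=e,\qquad y_k=ey_k^*,\qquad \mu_k=e\mu_k^*,\qquad g_k=\tfrac12\sum_{n\ge0}\beta^n\mathbf 1^Ty_{k+n}.$$

This family satisfies (3.2) for all $k\in\mathbb Z$ and $s\in\mathbb R$, and it has $\Phi\equiv0$.

## 4 Realization by two-outcome gambles

We now store the variables of a stationary system in separate intervals of the wealth axis. The difficulty is that an answer applies at every wealth level, including levels at which it compares the wrong intervals. We place plateaus in the utility function so that each answer has slack at all such levels.

**Proposition 4.1** *Let a stationary system with a distinguished variable $\zeta$ and an integer $B\ge6$ be given. One can compute a finite list $\mathcal G$ of answers, a finite list $\mathcal L$ of local conditions, an integer $C$, and linear functionals $\delta(u)$ and $z_k^u(s)$, called readings, with the following properties.*

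*(i) Consider a $B$-bounded family with $\zeta_0(0)=\zeta_0(1)=0$ such that every $s\mapsto s+\zeta_k(s)$ is nondecreasing and $L$-Lipschitz. There is $u\in\mathscr U_\infty$ which satisfies $\mathcal L$, has $\delta(u)=0$, and has $z_k^u=z_k$ on $J$. If the family satisfies the system for all $s$ and all $k\le T$, where $0\le T\le\infty$, then $u$ satisfies $\mathcal G$ at all wealth levels $w\le T-C$.*

*(ii) If $u:\mathbb R\to\mathbb R$ satisfies $\mathcal G$, then $\delta(u)\ge0$. For $k\ge0$, its readings violate the system at $(k,0)$ by at most $C4^k\delta(u)$.*

*(iii) If $u\in\mathscr U_\infty$ satisfies $\mathcal G$ and $\mathcal L$, then its readings satisfy the system for all $k\ge0$ and $s\in J$. Moreover, $\zeta_0^u(s)=u(s)-s$.*

*All data lie in $\mathbb Q(\sqrt2)$. Rejected gambles have negative mean and accepted gambles have positive mean. For a shift-free system, (i) and (ii) can be obtained with rational data in $\mathcal G$, $\delta$ and $z^u_k(0)$.*

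**Proof.** *Step 1: normal form.* Add a variable $o$ with $o=o+o$. Write each inequality with positive coefficients on both sides. Introduce variables for the partial sums of each side, starting from $o$, and compare the two totals in the form $Y\ge Y'+o$. Every inequality now reads

$$Y_2\ge b_1Y_1+b_3Y_3\qquad\text{or}\qquad Y_2\le b_1Y_1+b_3Y_3,\tag{4.1}$$

with terms $Y_i$ and rational $b_1,b_3>0$. The new variables are determined by the old ones and inherit computable bounds. If the new system holds at $(k,s)$ up to an error, the old one holds up to a computable multiple of that error.

*Step 2: cells.* Let $H$ and $D\ge2$ be positive integers, to be chosen in Step 4. A *cell* has an abscissa $v$, a height $h$, and a *content*, which is a multiple of a term. Its $k$th copy is centred at $(v+2k)D-h$. There are four kinds of cells.

- Two *posts* have abscissae $0$ and $1$, heights $-3H$ and $3H$, and content zero. Their copies give a post at each integer $n$, of height $h^{(n)}=(-1)^{n+1}3H$.
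- Each variable $z$ has a *storage cell* with abscissa $v_z\in(10,11)$, height $0$ and content $\gamma_zz_k(s)$. Here $\gamma_z>0$ and $\gamma_\zeta=1$.
- Each inequality (4.1) has three *working cells* at $v_1<v_2<v_3$ in $(10,11)$, with $3v_2=2v_1+v_3$. Their contents are $\frac32\epsilon b_1Y_1$, $\epsilon Y_2$ and $3\epsilon b_3Y_3$. Their heights are $(2H,-2H,2H)$ for "$\ge$", and the opposite for "$\le$".
- Each working cell has two *links* of height $0$, defined next.

Suppose a working cell at $v$ has content $Z$, a multiple of $z_{k+\tau}(s+\sigma)$. Put

$$v'=v_z+2\tau+\sigma/D\in(9,14),\qquad Z'=\gamma_zz_{k+\tau}(s+\sigma).$$

Then $Z'=\kappa Z$ for a constant $\kappa$, and we will have $\kappa\ge4$. The links have abscissae $-a$ and $-a'$, where

$$a=\frac{v'}{\kappa(v-1)-v'}\in(0,1),\qquad a'=\frac{\kappa v}{\kappa v-v'-1}\in(1,2).\tag{4.2}$$

Their contents are $W=-(1+a)Z/(v-1)$ and $W'=-a'Z/v$. Both factors multiplying $Z$ have modulus less than one. These contents satisfy, with equality,

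$$\begin{aligned}v'W+aZ'&\le0,&\qquad (v-1)W+(1+a)Z&\ge0,\\ vW'+a'Z&\le0,&\qquad (v'+1)W'+(a'-1)Z'&\ge0.\end{aligned}\tag{4.3}$$

Conversely, for arbitrary numbers $W,W',Z,Z'$, the first line implies $Z'\le\kappa Z$ and the second implies $Z'\ge\kappa Z$.

*Step 3: gambles.* Given abscissae $v_1<v_2<v_3$ with heights $h_1,h_2,h_3$, define $\pi$ by $v_2=(1-\pi)v_1+\pi v_3$. Put $P_i=v_iD-h_i$ and

$$S(\bar u,w):=\bar u(w+P_2)-(1-\pi)\bar u(w+P_1)-\pi\bar u(w+P_3).$$

The answer attached to this triple is "$S\ge0$ for all $w$" if $h_2<0$, and "$S\le0$ for all $w$" if $h_2>0$. For large $D$ we have $P_1<P_2<P_3$, so these are a rejection and an acceptance of a two-outcome gamble, respectively. The mean of the gamble is $-M$, where

$$M:=(1-\pi)h_1+\pi h_3-h_2.$$

The list $\mathcal G$ consists of the answers attached to the following triples.

(a) The *post triples* $(-1,0,1)$, $(0,1,2)$, $(-1,0,2)$ and $(0,1,3)$, together with the four *displaced* post triples $(-1+\sigma/D,0,1)$ and $(-1,0,1+\sigma/D)$ for $\sigma\in\{1,\sqrt2\}$. A displaced point keeps the height of its post.

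(b) The three working cells of each inequality.

(c) For each working cell, the *link triples* $(-a,0,v')$, $(-a,1,v)$, $(-a',0,v)$ and $(-a',-1,v')$. The point $v'$ has height $0$ and belongs to the storage cell of $z$.

In (a) and (b), $|M|\ge4H$. For a link triple ending at $v'$, $|M|=3H$. For a link triple ending at $v$, we have $\pi<1/5$ and $|M|\ge(3-2\pi)H$. In every case $M$ and $h_2$ have opposite signs, which proves the assertion about means.

*Step 4: constants.* First choose the rationals $\gamma_z$, $z\ne\zeta$, and then $\epsilon$, so small that every $\kappa$ is at least $4$ and every content, except that of the storage cell of $\zeta$, is bounded by $B$ and $(L_0/2)$-Lipschitz.

Next choose rational abscissae such that their limits as $D\to\infty$ have the following property.

> (G) No nontrivial integer combination of the abscissae of non-post cells, with absolute coefficients summing to at most $4$, is an integer.

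To see that this is possible, regard the $v_z$ and the outer abscissae of the working triples as free parameters. By (4.2), the links have poles along pairwise different hyperplanes. A combination involving a link is therefore nonconstant. A combination without links is a linear form. It vanishes identically only if its storage coefficients are zero and its coefficients on each working triple are a multiple of $(2,-3,1)$, and the bound $4$ excludes this. All combinations are bounded on the parameter region. Thus (G) excludes only finitely many proper algebraic subsets, and a suitable rational point can be found by search.

The probabilities $\pi$ do not depend on $H$ and have limits in $(0,1)$ as $D\to\infty$. Choose $\pi_0>0$ below all the limits of $\pi$ and $1-\pi$, and take $H\ge2B/\pi_0$. Let $\chi:\mathbb R\to[0,1]$ be a trapezoid which equals $1$ on $[-7,7]$ and has Lipschitz modulus $L_0/(6H)$. Choose $R$ such that $\chi$ and all contents vanish outside $[-R,R]$. From now on, a copy of a cell means the interval of radius $R$ about its centre.

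Call $w$ *aligned* if $w=2kD+s$ with $k\in\mathbb Z$ and $|s|\le R+2$. Take $D$ so large that every $\pi$ lies in $[\pi_0,1-\pi_0]$, every triple has $P_1<P_2<P_3$, and distinct copies are more than $4$ apart. We also require the following for every $w$ that is not aligned.

> (S1) For a triple in (b) or (c), at most one of the points $w+P_i$ lies in a copy of a cell.
>
> (S2) For a triple in (a), the points that lie in copies of cells all lie in posts, or all lie in copies of a single non-post cell.

These follow from (G) for a computable $D$. If $w$ is not aligned, no point lies in a copy of its own cell. Suppose that, in a triple from (b) or (c), the points belonging to cells $i\ne j$ lie in copies of cells $i',j'$. We may assume that $i$ is not a post. Then $v_i-v_j-v_{i'}+v_{j'}$ is within $O(1/D)$ of an integer. The coefficient of $v_i$ is positive because $i'\ne i$, which contradicts (G) for large $D$. For (S2), any two cells that are hit have abscissae whose difference is within $O(1/D)$ of an integer, and (G) applies again.

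*Step 5: readings and local conditions.* For any $u$ put $\bar u(t)=u(t-v_\zeta D)+v_\zeta D$. Then $u$ satisfies $\mathcal G$ if and only if $\bar u$ does. Let $\ell^u$ be the affine function with $\ell^u(nD)=\bar u(nD-h^{(n)})$ for $n=0,1$. Define the *deviation*

$$Z(v,h;w):=\bar u(w+vD-h)-\ell^u(w+vD).$$

It is a linear combination of three values of $u$, and it vanishes when $u$ is constant. Since $\ell^u$ is affine,

$$S(\bar u,w)=Z(v_2,h_2;w)-(1-\pi)Z(v_1,h_1;w)-\pi Z(v_3,h_3;w).\tag{4.4}$$

Put

$$Z_n(s):=Z(n,h^{(n)};s),\qquad \Delta_n:=(-1)^n(2Z_n-Z_{n-1}-Z_{n+1}),$$

$$\delta(u):=\Delta_0(0),\qquad z_k^u(s):=\gamma_z^{-1}Z(v_z,0;2kD+s).$$

The list $\mathcal L$ requires that $\ell^u$ be the identity, and that $\int_JS(\bar u,s)\,ds\le0$ for $(-1,0,1)$ and for the four displaced triples.

*Step 6: proof of (i).* Let $\bar u(t)=t$ outside the copies of cells. At offset $s$ from the centre of the $k$th copy of a cell of height $h$, let

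$$\bar u(t)=t+h\chi(s)+\big(\text{content of the cell at }(k,s)\big).$$

The slopes lie in $[1-L_0,1+L_0]$, except in the storage cell of $\zeta$, where they lie in $[0,L]$ by hypothesis. Also $u(s)=s+\zeta_0(s)$ on $J$. Hence $u\in\mathscr U_\infty$. The function $\ell^u$ is the identity and all $Z_n$ vanish on $[-7,7]$. Thus $\mathcal L$ holds, $\delta(u)=0$, and $z_k^u=z_k$ on $J$.

The value $S(\bar u,w)$ is the sum of $M$, a part due to the heights, and a part due to the contents.

Let $w=2kD+s$ be aligned. For a displaced triple, $S$ is a positive combination of values of $1-\chi$, as required. For any other triple the first two parts sum to $M(1-\chi(s))$, which has the required sign. The content part is zero in (a), and it is zero in (c) because (4.3) holds with equality. In (b) it equals $\epsilon(Y_2-b_1Y_1-b_3Y_3)$, which has the required sign if the system holds at $(k,s)$.

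Now let $w$ not be aligned. We bound the amount by which the height part can oppose $M$. The middle point does not lie in a post of its own parity, if it belongs to a post, and a post of the other parity contributes with the sign of $M$. Together with (S1) and (S2), this gives the following bounds.

| Triple | Lower bound on $\lvert M\rvert$ | Largest opposing height part |
|---|---|---|
| (a) or (b) | $4H$ | $3H$ |
| (c), ending at $v'$ | $3H$ | $\max\{2,3\pi,3(1-\pi)\}H$ |
| (c), ending at $v$ | $(3-2\pi)H$ | $3(1-\pi)H$ |

In each row the difference is at least $\pi_0H\ge2B$. The content part has modulus at most $2B$, so the answer holds.

An answer can therefore fail only at an aligned shift with $k>T$. The corresponding wealth level for $u$ is $2kD+s+P_2-v_\zeta D$, which exceeds $T-C$ for a suitable $C$.

*Step 7: proof of (ii).* By (4.4), the four undisplaced post triples give

$$0\le\Delta_{n+1}(s)\le2\Delta_n(s)\qquad\text{for all }n\text{ and }s.\tag{4.5}$$

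At $w=2kD+s$, the link triples say that the deviations satisfy (4.3) up to a constant multiple of

$$\max\{|Z_{2k-1}(s)|,|Z_{2k}(s)|,|Z_{2k+1}(s)|\}.\tag{4.6}$$

Up to an error of this order, the deviation at each working cell therefore equals its content evaluated at the readings. The triples in (b) then show that the readings satisfy (4.1) at $(k,s)$, up to a computable multiple of (4.6).

Since $Z_0(0)=Z_1(0)=0$, (4.5) gives $\delta(u)\ge0$ and $|Z_n(0)|\le2^{n+1}\delta(u)$ for $n\ge-1$. This proves (ii). The displaced triples were not used here, and deleting them leaves rational data for a shift-free system.

*Step 8: proof of (iii).* The five integrands in $\mathcal L$ are continuous and nonnegative, so they vanish on $J$. Put

$$Q_n(s)=\big(nD+s,\ \bar u(nD-h^{(n)}+s)\big),$$

and let $\Lambda_s$ be the line through $Q_{-1}(s)$ and $Q_1(s)$. For $s\in J$, this line contains $Q_0(s)$. By the displaced triples it also contains $Q_{\pm1}(s+\sigma)$ for $\sigma\in\{1,\sqrt2\}$. Hence $\Lambda_{s+1}=\Lambda_s=\Lambda_{s+\sqrt2}$ for $s\in J$.

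On $[0,1+\sqrt2)$, the line $\Lambda_s$ is thus invariant under rotation by $1$ modulo $1+\sqrt2$. This rotation has dense orbits. By continuity $\Lambda_s$ is constant there, and by periodicity it is constant on $J$.

Since $\ell^u$ is the identity, $\Lambda_0$ is the diagonal. So $Z_{-1}=Z_0=Z_1=0$ on $J$, and (4.5) gives $Z_n=0$ on $J$ for all $n\ge-1$. The error (4.6) vanishes, so the readings satisfy the system. The formula for $\zeta_0^u$ follows from its definition. $\square$

## 5 Characterization of the ambiguity sets

We can now prove the main result.

**Theorem 5.1 (Universality)** *For $\mathcal K\subset\mathscr U_{[0,1]}$ the following are equivalent.*

*(a) $\mathcal K$ is effective.*

*(b) $\mathcal K=\{u|_{[0,1]}:u\in\mathcal U\}$ for an elementary set $\mathcal U$.*

*(c) $\mathcal K=\{u|_{[0,1]}:u\in\mathcal U\}$ for a finitely presented set $\mathcal U$.*

*The set in (b) can be computed from an algorithm for (a).*

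**Proof.** *(a) implies (b).* For $\varphi\in\mathscr U_{[0,1]}$, let $\tilde\varphi(t)=\varphi(t)-t$ on $[0,1]$ and $\tilde\varphi=0$ elsewhere. This function is $L$-Lipschitz and bounded by $1$.

The set $\Theta=(\mathbb Z+\sqrt2\,\mathbb Z)\cap[0,1]$ is dense in $[0,1]$. Replace each inequality defining $\mathcal K$ by a sequence of inequalities at nearby points of $\Theta$, with rational constants that allow for the Lipschitz error and converge to the exact constant. After clearing denominators, $\mathcal K$ is defined by a computable sequence

$$c_0+\sum_ic_i\tilde\varphi(t_i)\le0,\qquad c_0,c_i\in\mathbb Z,\quad t_i\in\Theta.\tag{5.1}$$

We test these inequalities with three registers $\zeta,\rho,\omega$, each holding a function of $s$. The instructions are

$$\zeta(s)\leftarrow\zeta(s+\sigma)\ \ (\sigma=\pm1,\pm\sqrt2),\quad \rho\leftarrow\zeta,\quad \rho\leftarrow e,\quad \rho\leftarrow-\rho,\quad \rho\leftarrow\rho/2,\quad \omega\leftarrow\omega+\rho,$$

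together with *test*, which resets $\omega$ to $0$, and *idle*, which does nothing. Let $\sigma_k$ be the total shift applied before time $k$.

We can move $\sigma_k$ between any two points of $\Theta$ while staying in $[-2,3]$. To do so, make the required steps $\pm\sqrt2$, return to $[0,1]$ by unit steps after each of them, and finish with a unit step if necessary.

To process (5.1), write its left side as a sum of at most $2^b$ summands of the form $\pm1$ or $\pm\tilde\varphi(t_i)$. For each summand, move to the relevant point, load $e$ or $\zeta$ into $\rho$, adjust the sign, halve $b$ times and add to $\omega$. Then issue *test*.

This sequence of instructions is computable and does not depend on $\varphi$. Take a counter machine that issues it, where each instruction $q$ other than *idle* is issued by visiting a designated state $q$. Form the system (3.2), and let $y_{k,\mathrm{idle}}$ stand for $e_k$ minus the sum of the designated coordinates. For every instruction $q$ and register $z$, add

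$$\big|z_{k+1}(s)-(\text{value that }q\text{ assigns to }z\text{ from the data at time }k)\big|\le3\big(e_k(s)-y_{k,q}(s)\big).\tag{5.2}$$

A register not mentioned by $q$ keeps its value. Finally add a variable $\nu$ with

$$\nu_{k+1}=\nu_k,\qquad \omega_k\le\nu_k+e_k-y_{k,\mathrm{test}}.\tag{5.3}$$

Apply Proposition 4.1 with $B\ge\max\{6,p,L\}$. Let $\mathcal U$ be defined by $\mathcal G$, by $\mathcal L$, and by the following local conditions on the readings:

$$\int_J\Phi(s)\,ds\le0,\qquad e_0(0)=1,\qquad \nu_0(0)=\omega_0(0)=0.\tag{5.4}$$

Let $u\in\mathcal U$ and $\varphi=u|_{[0,1]}$. By Proposition 4.1(iii), the readings solve the system for $k\ge0$ and $s\in J$. By (3.3), (5.4) and continuity, $y_k(s)=e_0(s)y_k^*$ on $J$. Thus (5.2) executes the current instruction exactly on $J$. For $0\le n<k$ we have $\sigma_k-\sigma_{n+1}\in J$, so

$$\zeta_{n+1}(\sigma_k-\sigma_{n+1})=\zeta_n(\sigma_k-\sigma_n).$$

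Hence $\zeta_k(0)=\zeta_0(\sigma_k)=\tilde\varphi(\sigma_k)$ whenever $\sigma_k\in[0,1]$. At each test, $\omega_k(0)$ is therefore $2^{-b}$ times the left side of (5.1). It is nonpositive by (5.3) and (5.4), so $\varphi\in\mathcal K$.

Conversely, let $\varphi\in\mathscr U_{[0,1]}$. Take the canonical solution of (3.2). Put $\zeta_k=\tilde\varphi$ and $\rho_k=\omega_k=0$ for $k\le0$, and execute the instructions for all $s\in\mathbb R$. Let $\nu_k(s)=\min\{L|s|,e(s)\}$.

Each $\zeta_k$ is supported in $[-3,3]$. All registers are $L$-Lipschitz, and $|\zeta_k(s+\sigma)|$, $|\rho_k(s)|$ and $|\omega_k(s)|$ are at most $e(s)$. So (5.2) holds everywhere, and (5.3) holds at all times other than tests. At a test that $\varphi$ passes, $\omega_k(0)\le0$, which gives $\omega_k\le\nu_k$.

If $\varphi\in\mathcal K$, the whole system therefore holds. Proposition 4.1(i) gives a function $u$ satisfying $\mathcal G$, $\mathcal L$ and (5.4), with $u=\varphi$ on $[0,1]$.

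*(b) implies (c)* by definition.

*(c) implies (a).* Let $V$ be a rational bound on the total variations of the $\psi_j$. For $n\ge r$, consider the functions in $\mathscr U_\infty$ that are piecewise linear on the grid $n^{-1}\mathbb Z\cap[-n,n]$ and constant beyond it. Let $\mathcal P_n$ consist of those which satisfy, up to an error $LV/n$, the local conditions and the wealth-uniform conditions at grid points $|w|\le n-r$. This is a polytope with data in $\mathbb Q(\sqrt2)$.

The interpolant of any $u\in\mathcal U$ is within $L/n$ of $u$ on $[-n,n]$, and it lies in $\mathcal P_n$ by integration by parts. Every cluster point of a sequence $u_n\in\mathcal P_n$ lies in $\mathcal U$.

List all inequalities $\sum_ic_iu(t_i)\le c_0$ with rational data and $t_i\in[0,1]$ such that, for some $n$,

$$\sum_ic_iu(t_i)+\frac Ln\sum_i|c_i|\le c_0\qquad\text{for all }u\in\mathcal P_n.$$

Linear programming makes this list computable, and every listed inequality holds on $\mathcal K$.

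If $\varphi\notin\mathcal K$, compactness gives finitely many rational points on which $\varphi$ agrees with no member of $\mathcal K$. By convexity, some rational inequality at these points holds strictly on $\mathcal K$ and fails at $\varphi$. The cluster point property shows that this inequality is listed. $\square$

Call $\varphi\in\mathscr U_{[0,1]}$ *computable* if an algorithm approximates $\varphi(t)$ to any requested precision for rational $t$.

**Corollary 5.1 (Identification)** *Let $\varphi\in\mathscr U_{[0,1]}$. There is a nonempty elementary set whose members all equal $\varphi$ on $[0,1]$ if and only if $\varphi$ is computable.*

**Proof.** If $\varphi$ is computable, rational upper and lower bounds on its values show that $\{\varphi\}$ is effective. Conversely, suppose $\{\varphi\}$ is effective. Its first $n$ inequalities confine $u(t)$ to an interval that can be found by linear programming. By compactness these intervals shrink to $\varphi(t)$. Now apply Theorem 5.1. $\square$

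## 6 Error bounds of the truncation

Let $\mathcal U$ be a nonempty set of the form (2.1). Let $\mathcal U_N$ be obtained by imposing the wealth-uniform conditions only for $|w|\le N$, and let $\vartheta_N$ be the corresponding optimal value.

The compact sets $\mathcal U_N$ decrease to $\mathcal U$. Under Assumption 2.1, expected utility is continuous in $u$ by dominated convergence. The inner infima therefore increase to the infimum over $\mathcal U$, and $\vartheta_N\uparrow\vartheta$. We now examine the speed of this convergence.

### 6.1 The general case

**Theorem 6.1** *(i) Let $L\ge2$ and $f\equiv1/2$. No algorithm computes $\vartheta$ for all nonempty elementary sets, even given that $\vartheta\in\{0,1\}$.*

*(ii) Let $L>1$ and $f\equiv\sqrt2-1$. There is a nonempty elementary set for which $\vartheta$ is not a computable number. For this set, no computable sequence of rationals tending to zero bounds $\vartheta-\vartheta_N$.*

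**Proof.** Part (i). Given a machine, let $b_n=1$ if it halts within $n$ steps, and $b_n=0$ otherwise. Apply Theorem 5.1 to the inequalities $u(1/2)\ge b_n$. Then $\vartheta=1$ if the machine halts, and $\vartheta=0$ otherwise.

Part (ii). Put $\theta=\sqrt2-1$. Take a computable increasing sequence of rationals $b_n\in(0,L_0/4)$ whose limit $b$ is not computable (Specker (1949)). Use the inequalities $b_n-\tilde\varphi(\theta)\le0$ as the list (5.1). Let $\varphi_n$ be piecewise linear through $(0,0)$, $(\theta,\theta+b_n)$ and $(1,1)$. These functions and their limit lie in $\mathscr U_{[0,1]}$, so $\vartheta=\theta+b$.

At most $T$ tests occur up to time $T$. The family built from $\varphi_T$ thus solves the system for $k\le T$ and satisfies (5.4). By Proposition 4.1(i), $\vartheta_N\le\theta+b_{N+C}$. A computable bound $\epsilon_N\to0$ would give $0\le b-b_{N+C}\le\epsilon_N$, and $b$ would be computable. $\square$

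### 6.2 The uniform Slater condition

**Assumption 6.1** There are $u_0\in\mathcal U$ and $\alpha>0$ such that $\int\psi_j(t-w)\,du_0(t)\le c_j-\alpha$ for all $j\in I_1$ and $w\in\mathbb R$.

Guo and Xu (2021, Lemma 4.1) restore feasibility by mixing with a Slater point. We use the same idea, but let the mixing weight grow with the distance from the origin.

**Theorem 6.2** *Let Assumptions 2.1 and 6.1 hold. Choose $\Psi>0$ with $\int|\psi_j(t)|\,dt\le\Psi$ for $j\in I_1$, and put*

$$\kappa_0=\frac1r\ln\Big(1+\frac\alpha{L\Psi}\Big),\qquad \eta_N(t)=\min\big\{1,\ e^{-\kappa_0(N-\max\{|t|,r\})}\big\}.$$

*For every $u\in\mathcal U_N$ there is $\hat u\in\mathcal U$ with $|\hat u(t)-u(t)|\le L|t|\eta_N(t)$ for all $t$. Consequently, for $N\ge2r$,*

$$0\le\vartheta-\vartheta_N\le L\sup_{x\in X}\mathbb E_P\Big[|f(x,\xi)|\big(e^{-\kappa_0N/2}+\mathbb 1_{\{|f(x,\xi)|>N/2\}}\big)\Big].$$

**Proof.** Write $\eta=\eta_N$. Define $\hat u(0)=0$ and $\hat u'=(1-\eta)u'+\eta u_0'$. Since $\eta$ is constant on $[-r,r]$, the function $\hat u$ lies in $\mathscr U_\infty$ and satisfies the local conditions.

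The function $\ln\eta$ is $\kappa_0$-Lipschitz, so $|\eta(t)-\eta(w)|\le\eta(w)\alpha/(L\Psi)$ for $|t-w|\le r$. As $|u'-u_0'|\le L$, for $j\in I_1$ we get

$$\int\psi_j(t-w)\,d\hat u(t)-c_j\le(1-\eta(w))\Big(\int\psi_j(t-w)\,du(t)-c_j\Big)-\alpha\eta(w)+\alpha\eta(w).$$

The right side is nonpositive, because either $|w|\le N$ or $\eta(w)=1$. Hence $\hat u\in\mathcal U$.

The pointwise bound holds because $\eta$ is nondecreasing in $|t|$. Taking expectations and splitting at $|f|=N/2$ gives the last assertion. $\square$

### 6.3 Exact calibration

Assumption 6.1 controls approximation, but it does not make exact inference possible.

**Theorem 6.3** *The following problem is undecidable. The input is a finite list of answers about two-outcome gambles and two finite lotteries $Y,Y'$, all with rational data. The question is whether $\mathbb E[u(Y)]\ge\mathbb E[u(Y')]$ for every $u\in\mathscr U_\infty$ that satisfies the answers.*

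*The problem remains undecidable when Assumption 6.1 holds with $u_0(t)=t$. The same is true if $\mathscr U_\infty$ is replaced by the class of all nondecreasing functions.*

**Proof.** Given a machine, add to (3.2) an unused variable $\zeta$ and a variable $\omega$ with

$$0\le\omega_k\le2e_k,\qquad \omega_k=y_{k,\mathrm{halt}}+\beta\omega_{k+1}.$$

Let $\mathcal G$ be the rational list given by Proposition 4.1 for $B=\max\{6,p\}$. The signs of the means show that $u_0(t)=t$ satisfies Assumption 6.1.

Let $u$ satisfy $\mathcal G$. Put $\delta=\delta(u)$ and evaluate all readings at $s=0$. We claim that there is a rational $C'$, computable from the machine, such that if the machine never halts, then

$$Q(u):=6\Phi-\omega_0+C'\delta\ge0.\tag{6.1}$$

All implied constants below are computable. By Proposition 4.1(ii), the system holds at time $k$ up to $O(4^k\delta)$.

If $e_0\le0$, all variables in (6.1) are $O(\delta)$, and the claim follows. Otherwise divide all variables and $\delta$ by $e_0$. Then $e_k=1+O(4^k\delta)$, so projecting $y_k$ and $\mu_k$ onto $[0,1]^p$ changes them by $O(4^k\delta)$. Since $\beta\le1/8$, the projected variables satisfy

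$$g_0=\tfrac12\sum_k\beta^k\mathbf 1^Ty_k+O(\delta),\qquad \omega_0=\sum_k\beta^ky_{k,\mathrm{halt}}+O(\delta).$$

Lemma 3.2(ii) gives

$$0\le\sum_k\beta^k\|y_k-y^*_k\|_1\le\tfrac{16}3\Phi+O(\delta).$$

If the machine never halts, then $y^*_{k,\mathrm{halt}}=0$ for all $k$. Hence $\omega_0\le6\Phi+O(\delta)$, which proves (6.1).

If the machine halts, extend the canonical solution by $\zeta=0$ and $\omega_k=\sum_{n\ge0}\beta^ny_{k+n,\mathrm{halt}}$. Proposition 4.1(i) gives $u\in\mathscr U_\infty$ satisfying $\mathcal G$, with $\delta=\Phi=0$ and $\omega_0>0$. Thus $Q(u)<0$.

Finally, $Q(u)=\sum_ic_iu(t_i)$ with rational data and $\sum_ic_i=0$. It is therefore a positive multiple of $\mathbb E[u(Y)]-\mathbb E[u(Y')]$ for computable finite lotteries $Y,Y'$. In either class of utility functions, the answers imply this comparison exactly when the machine never halts. $\square$

## 7 Conclusion

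We have characterized the sets of normalized, nondecreasing Lipschitz utility functions on $[0,1]$ that finitely many local and wealth-uniform moment-type conditions with data in $\mathbb Q(\sqrt2)$ can describe. They are exactly the effective sets, and the wealth-uniform conditions can be taken to concern two-outcome gambles. A general computable error bound for truncating such models therefore needs an additional hypothesis. The uniform Slater condition is one that suffices.

Our constructions use both accepted and rejected gambles, and utility functions that are not concave on $\mathbb R$. We do not settle the case of globally concave utility functions or the case of rejections alone. In particular, Theorem 6.3 does not cover Rabin's original setting.

## Appendix A: Proofs

**Proof of Lemma 3.1.** We use three blocks of coordinates, arranged in a cycle. Each block is the positive part of a linear function of the preceding block.

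Block 0 holds the state indicators $s_q$ and the numbers $c_i=2^{-n_i}$, where $n_i$ is the value of counter $i$. Write $E=\sum_qs_q$, which equals $1$ when the block is in use.

Block 1 copies block 0. For each state $q$ that tests a counter $i$, it also holds $(2c_i+s_q-2E)_+$. This equals $s_q$ if $n_i=0$, and equals $0$ otherwise. The indicator of each possible transition is therefore a linear function of block 1. So are the indicator of each next state and the indicator $I_{i,d}$ that counter $i$ changes by $d\in\{-1,0,1\}$.

Block 2 holds the next state indicators and $c_{i,d}=(c_i+I_{i,d}-E)_+$. Since $0<c_i\le1$, we have $c_{i,d}=c_iI_{i,d}$. The next block 0 consists of these state indicators and the numbers $\sum_d2^{-d}c_{i,d}$.

Start with the initial configuration in block 0 and zeros elsewhere. All formulas are homogeneous, so only one block is nonzero at a time. Three updates perform one step of the machine, and all coordinates remain in $[0,1]$. The coordinates $y^*_{k,q}$ are the state indicators of block 0. $\square$
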